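# Exceptional Values of k in the Finite-Sample Risk of the k-Nearest-Neighbor Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consider a smooth two-class problem in $\mathbb R^n$ whose mixture density is bounded away from zero on a compact support, and whose classes overlap, but not near the boundary of that support. For odd $k$, the $m$-sample risk of the $k$-nearest-neighbor classifier differs from its infinite-sample limit by $c_2(k)m^{-2/n}+o(m^{-2/n})$. Call $k$ exceptional if $c_2(k)=0$. We show that the exceptional values of every such problem satisfy $\sum 1/k<\infty$. For $n\ge2$ there is no other restriction: each set of odd integers with a convergent reciprocal sum is exactly the exceptional set of some problem. That problem can be chosen so that, for each exceptional $k$, the risk approaches its limit faster than every power of $m$.*

## 1 Introduction

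The $k$-nearest-neighbor classifier labels an input vector by a majority vote among the $k$ closest of $m$ reference vectors. For fixed $k$, its risk $R_m(k)$ tends to the limit $R_\infty(k)$ of Cover and Hart [5]. For smooth problems in $\mathbb R^n$, Snapp and Venkatesh [17, 18], extending the case $k=1$ treated in [14], obtained an asymptotic expansion that begins

$$R_m(k)=R_\infty(k)+c_2(k)\,m^{-2/n}+\cdots. \tag{1}$$

The exponent $2/n$ is commonly read as a quantitative form of the curse of dimensionality.

That reading presumes that $c_2(k)\neq0$. But $c_2(k)$ is the integral of a function that can take both signs, and it may vanish. We call an odd $k$ *exceptional* if it does. Can a single problem escape the curse for every $k$? If not, which sets of $k$ can be exceptional together?

Under the smoothness hypotheses of Section 3.1, we prove the following.

1. In every dimension, the exceptional values of a problem satisfy $\sum1/k<\infty$. Thus the rate in (1) is exactly $m^{-2/n}$ for all $k$ outside a set of density zero.
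2. If $n\ge2$, every set of odd integers with $\sum1/k<\infty$ is the exceptional set of some problem. Moreover, *all* the finite-sample terms of (1) can be made to vanish for all $k$ in that set.

For example, there is a problem in $\mathbb R^{100}$ for which convergence is faster than every power of $m$ when $k=1,9,25,49,\dots$, and has order $m^{-1/50}$ for every other odd $k$. For no problem in the family are all odd primes exceptional.

We know of no earlier study of this question. The closest result is the large-$k$ formula in [17, Section 5.1]. For radial problems with one decision surface, it rules out large exceptional $k$ when a certain second derivative is nonzero there. Other authors have attacked the leading bias by changing the classifier, either through a local metric [12] or through signed weights and extrapolation [13, 15]. The expansions in [3, 8, 15] concern the excess over the Bayes risk when $k$ grows with $m$. Here the classifier is unchanged, each $k$ is fixed, and one distribution must serve infinitely many values of $k$, to all orders.

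The first statement rests on the observation that $c_2(k)$ is, up to a known factor, a moment sequence in $k$. A logarithmic test function, of the kind used by Moser [10], shows that the sequence is not identically zero. The second statement is proved by a construction that combines the Müntz theory of Clarkson, Erdős and Schwartz [4, 16] with rapid oscillations in the manner of Nash [11].

Section 2 describes the classifier. Section 3 states the hypotheses and the main theorems, and Section 4 proves them. Section 5 gives two examples, and Section 6 concludes.

We write $V_n$ for the volume of the unit ball, $S_{n-1}$ for the unit sphere, and $\Delta$ for the Laplacian. Throughout, $k=2j+1$ is odd, and

$$h_j(s)=\int_0^s(1-t^2)^j\,dt,\qquad H_j(s)=s\,h_j'(s)=s(1-s^2)^j .$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 The k-nearest-neighbor classifier

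Let the two classes have priors $P_1,P_2$ and densities $f_1,f_2$. The reference sample and the test pattern are drawn independently from this model, the metric is Euclidean, and the loss is zero-one. Put

$$f=P_1f_1+P_2f_2,\qquad \phi=\frac{P_1f_1-P_2f_2}{f}.$$

If the labels are coded as $\pm1$, then $\phi(\mathbf x)$ is the mean label at $\mathbf x$. The pair $(f,\phi)$ determines the problem.

For $0<u<1$, let $b(u,\mathbf x)$ be the mean of $\phi$, with respect to $f$, over the smallest ball centered at $\mathbf x$ that has probability $u$. Let $m>k$, and let $U$ be the probability of the ball that reaches from $\mathbf x$ to its $(k+1)$st neighbor. Then $U$ has the $\mathrm{Beta}(k+1,m-k)$ distribution. Given $U$, the $k$ nearest labels, taken in random order, are independent with mean $b(U,\mathbf x)$; see [2] for this standard conditioning.

The majority of $k$ independent signs of mean $b$ has expectation $\mu_kh_j(b)$, where $\mu_k=k\binom{2j}{j}4^{-j}\ge1$. Indeed, the expectation vanishes at $b=0$, and its derivative is $k$ times the probability that $2j$ of the signs are tied. Therefore

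$$R_m(k)=\frac12-\frac{\mu_k}{2}\,\mathbf E\int f\phi\;h_j\big(b(U,\mathbf x)\big)\,d\mathbf x . \tag{2}$$

Replacing $b$ by $\phi$ gives $R_\infty(k)$.

## 3 Finite-sample risk

### 3.1 Smoothness hypotheses

**H1.** The densities $f_1,f_2$ vanish outside a compact set $\mathcal S$, which is the closure of its interior. On $\mathcal S$ they agree with $C^\infty$ functions on $\mathbb R^n$.

**H2.** The mixture density $f$ is positive on $\mathcal S$, and $f_1f_2$ is not identically zero.

**H3.** The product $f_1f_2$ vanishes in a neighborhood of $\partial\mathcal S$.

REMARKS: These are the hypotheses of [17], with derivatives of all orders required throughout $\mathcal S$. Hypotheses H2 and H3 say that $\{|\phi|<1\}$ is nonempty and has compact closure in the interior of $\mathcal S$. In particular, $\nabla\phi$ has compact support there.

### 3.2 The main theorems

**Theorem 3.1** *Let $n\ge1$. Under Hypotheses H1 through H3, the sum of $1/k$ over all odd $k$ with $c_2(k)\,c_2(k+2)\le0$ is finite. In particular, the sum of $1/k$ over the exceptional values is finite.*

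**Theorem 3.2** *Let $n\ge2$, and let $K$ be a set of odd positive integers with $\sum_{k\in K}1/k<\infty$. Let $g_i(k)$, for $i\ge1$ and $k\in K$, be real numbers with $|g_i(k)|\le C_i\vartheta^k$ for some $\vartheta\in(0,1)$. Then there is a problem satisfying H1 through H3 such that*

*(a) for every $k\in K$ and every $N$, as $m\to\infty$,*

$$R_m(k)=R_\infty(k)+\sum_{i=1}^Ng_i(k)\,\frac{m!}{\Gamma(m+1+2i/n)}+O\big(m^{-2(N+1)/n}\big);$$

*(b) $c_2(k)\ne0$ for every odd $k\notin K$.*

Taking all $g_i(k)=0$ answers the question of the Introduction.

**Corollary 3.3** *Let $n\ge2$, and let $K$ be a set of odd positive integers. The following are equivalent.*

1. *$\sum_{k\in K}1/k<\infty$.*
2. *$K$ is the exceptional set of a problem satisfying H1 through H3.*
3. *For some such problem, $R_m(k)-R_\infty(k)$ decays faster than every power of $m$ when $k\in K$, and has exact order $m^{-2/n}$ for every other odd $k$.*

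REMARKS: For finite $K$ the growth condition in Theorem 3.2 is vacuous, so the coefficients belonging to finitely many values of $k$ can be prescribed independently, to all orders. For infinite $K$, the signs of $c_2(k)$ on $K$ can still be chosen freely. The implied constants in (a) depend on $k$ and $N$.

## 4 Proofs

### 4.1 The expansion coefficients

We first derive the expansion of [17] in a form that displays its dependence on $k$. Let $A_\rho F(\mathbf x)$ be the Lebesgue mean of $F$ over the ball of radius $\rho$ about $\mathbf x$. For smooth $F$, this is a smooth even function of $\rho$. Its Taylor series is given by Pizzetti's formula,

$$A_\rho F\sim\sum_{l\ge0}\alpha_l\rho^{2l}\Delta^lF,\qquad \alpha_l>0,\quad\alpha_0=1,\quad\alpha_1=\frac1{2(n+2)} .$$

By compactness, the radius of the ball of probability $u$ tends to zero with $u$, uniformly on $\mathcal S$. Hence, for small $u$, we have $b=\phi$ outside a small neighborhood of the closure of $\{|\phi|<1\}$. Inside that neighborhood, with $v=(u/V_n)^{2/n}$,

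$$b=\frac{A_\rho(f\phi)}{A_\rho f},\qquad \rho\,(A_\rho f)^{1/n}=\sqrt v. \tag{3}$$

The second equation defines $\rho$ as a smooth odd function of $\sqrt v$. We thus obtain a uniform expansion

$$b\sim\phi+\sum_{i\ge1}a_iv^i,\qquad a_1=\alpha_1f^{-2-2/n}\,\nabla\cdot(f^2\nabla\phi).$$

The quantity $b-\phi$ is linear in $\phi$ and vanishes when $\phi$ is constant. It follows from (3) that the coefficients have this structure:

> (∗) Each $a_i$ is a finite sum of constant multiples of monomials. A monomial is the product of a power of $f$, some derivatives of $f$, and exactly one derivative of $\phi$ of positive order. The orders of all its derivatives add up to $2i$.

Substitution in (2) gives

$$R_m(k)-R_\infty(k)=-\frac{\mu_k}2\sum_{i=1}^N\frac{\lambda_i(j)}{V_n^{2i/n}}\;\frac{\Gamma(k+1+2i/n)}{k!}\;\frac{m!}{\Gamma(m+1+2i/n)}+O\big(m^{-2(N+1)/n}\big), \tag{4}$$

where the last two fractions together equal $\mathbf E\,U^{2i/n}$, and

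$$\lambda_i(j)=\sum_{p=1}^i\frac1{p!}\sum_{\substack{l_1+\dots+l_p=i\\ l_1,\dots,l_p\ge1}}\int f\phi\;h_j^{(p)}(\phi)\,a_{l_1}\cdots a_{l_p}\,d\mathbf x. \tag{5}$$

In particular, $c_2(k)$ is a negative multiple of

$$\lambda_1(j)=\alpha_1\int H_j(\phi)\,f^{-1-2/n}\,\nabla\cdot(f^2\nabla\phi)\,d\mathbf x. \tag{6}$$

This agrees with [17, Eqn. (5)]. The integrand in (5) is local, so perturbations of $(f,\phi)$ with disjoint supports change $\lambda_i(j)$ additively.

### 4.2 Proof of Theorem 3.1

Put $q=1-\phi^2$ and $d\nu=\phi f^{-1-2/n}\nabla\cdot(f^2\nabla\phi)\,d\mathbf x$. The derivatives of $\phi$ vanish almost everywhere on a level set, so $\nu$ is concentrated on $\{q>0\}$. The function

$$\Lambda(z)=\int_{\{q>0\}}q^z\,d\nu$$

is bounded and analytic for $\operatorname{Re}z>0$. It is real on the real axis, and $\lambda_1(j)=\alpha_1\Lambda(j)$.

We claim that $\Lambda\not\equiv0$. Otherwise all moments $\int q^j\,d\nu$ vanish, and hence $\int(q+\epsilon)^{-1}d\nu=0$ for every $\epsilon>0$, by Weierstrass's theorem. Let $H(s)=s/(1+\epsilon-s^2)$. Integrating by parts,

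$$\int H'(\phi)\,f^{1-2/n}\|\nabla\phi\|^2\,d\mathbf x=-\int H(\phi)\,f^2\,\nabla\big(f^{-1-2/n}\big)\cdot\nabla\phi\,d\mathbf x .$$

Since $H'\ge H^2$ on $[-1,1]$, and $f$ is smooth and positive on $\mathcal S$,

$$\int H(\phi)^2\|\nabla\phi\|^2\,d\mathbf x\le C\int|H(\phi)|\,\|\nabla\phi\|\,d\mathbf x,$$

with $C$ independent of $\epsilon$. By the Cauchy–Schwarz inequality, $H(\phi)\nabla\phi$ is bounded in $L^2$ as $\epsilon\to0$.

Now $-2H(\phi)\nabla\phi$ is the gradient of $\log(1+q/\epsilon)$, which by H3 has compact support in the interior of $\mathcal S$. Poincaré's inequality therefore bounds this logarithm in $L^2$. But it increases to infinity on $\{q>0\}$, which by H2 is a nonempty open set. This contradiction proves the claim.

By Blaschke's condition, the real zeros $z\ge1$ of a nonzero bounded analytic function in the right half-plane satisfy $\sum1/z<\infty$. If $j\ge1$ and $c_2(k)c_2(k+2)\le0$, then $\Lambda$ has a zero in $[j,j+1]$. Each zero lies in at most two such intervals, and the theorem follows. ∎

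### 4.3 Prescribing moments

For the rest of Section 4, let $n\ge2$. Call a set $J$ of nonnegative integers *sparse* if $\sum_{j\in J}1/(j+1)<\infty$. For a sequence $d=(d(j))_{j\in J}$ and $0<\sigma<1$, define

$$\|d\|_\sigma=\sup_{j\in J}\,(1-\sigma^2)^{-j}\,|d(j)| .$$

This norm does not increase when $\sigma$ is decreased. If $\sigma<\sigma''$ and $p\ge1$, then

$$|h_j^{(p)}(s)|\le C(1-\sigma^2)^j\qquad\text{for }\sigma''\le|s|\le1, \tag{7}$$

with $C$ independent of $j$. Thus the contribution to $\lambda_i$ from a region on which $|\phi|\ge\sigma''$ has finite norm $\|\cdot\|_\sigma$. The next lemma allows such a contribution to be reproduced at smaller values of $\phi$.

We use the following estimate of Clarkson, Erdős and Schwartz [4, 16]; see also [9]. If $J$ is sparse, $0<\tau_1<\tau_2$ and $\epsilon>0$, there is a $C$ such that every finite sum satisfies

$$|y_j|\le Ce^{(\tau_1+\epsilon)j}\,\Big\|\sum_{l\in J}y_le^{-l\tau}\Big\|_{L^2(\tau_1,\tau_2)}\qquad(j\in J). \tag{8}$$

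**Lemma 4.1** *Let $J$ be sparse, and let $I$ be an open subinterval of $(0,\sigma)$.*

*(a) If $\|d\|_\sigma<\infty$, there is a $T\in C_c^\infty(I)$ with $\int TH_j\,ds=d(j)$ for all $j\in J$. It satisfies $\|T\|_{C^r}\le C_r\|d\|_\sigma$ for every $r$, with $C_r$ independent of $d$.*

*(b) There is an $e\in C_c^\infty(I)$ with $\int e\,ds=1$ and $\int eH_j\,ds=0$ for all $j\in J$.*

*Proof.* Use the variable $\tau=-\log(1-s^2)$, so that $H_j=se^{-j\tau}$. Choose $[\tau_1,\tau_2+\epsilon]$ inside the image of $I$, with $\tau_1+2\epsilon<\tau_2$. By (8) and the Riesz representation theorem, the functions $e^{-j\tau}$, $j\in J$, have a biorthogonal family in $L^2(\tau_1,\tau_2)$. Its $j$th member has norm at most $Ce^{(\tau_1+\epsilon)j}$.

Convolve that member with a smooth probability density $\beta$ supported in $[0,\epsilon]$, and divide by $\int\beta e^{-j\tau}d\tau\ge e^{-\epsilon j}$. Biorthogonality is preserved. Returning to the variable $s$, we obtain smooth functions $e_j$, supported in a fixed compact subset of $I$, with

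$$\int e_jH_l\,ds=\delta_{jl}\quad(j,l\in J),\qquad\sum_{j\in J}(1-\sigma^2)^j\|e_j\|_{C^r}<\infty\quad\text{for all }r .$$

Then $T=\sum_jd(j)e_j$ proves (a).

For (b), choose $\sigma_*\in I$, and construct the $e_j$ for the interval $I\cap(0,\sigma_*)$, with $\sigma_*$ in place of $\sigma$. For each $e_*\in C_c^\infty(I\cap(\sigma_*,1))$, the function

$$e_*-\sum_{j\in J}\Big(\int e_*H_j\,ds\Big)e_j$$

is orthogonal to every $H_j$ with $j\in J$. If its integral vanished for every $e_*$, we would have $1=\sum_{j\in J}(\int e_j)H_j(s)$ on $I\cap(\sigma_*,1)$. With $q=1-s^2$, this says that

$$(1-q)^{-1/2}=\sum_{j\in J}\Big(\int e_j\Big)q^j$$

on an interval inside the disc of convergence. That is impossible, because every Taylor coefficient on the left is positive, whereas $J$ omits some integers. ∎

### 4.4 A starting problem

We begin from a problem in which $f=1$ and $\phi$ is harmonic near its zero set. For harmonic $\phi$ and any smooth function $F$ of one variable, the chain rule gives

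$$\Delta^i\big(F(\phi)\big)=\sum_{p=2}^{2i}Q_{i,p}\,F^{(p)}(\phi). \tag{9}$$

Here $Q_{i,p}$ is a polynomial in the derivatives of $\phi$ of positive order. It is homogeneous of degree $p$, and the orders in each monomial add up to $2i$. The term $p=1$ is absent because $\Delta^i\phi=0$. The extreme coefficients are

$$Q_{i,2}=2^{i-1}\|\nabla^i\phi\|^2,\qquad Q_{i,2i}=\|\nabla\phi\|^{2i}.$$

Let $\mathcal I_N$ be the set of pairs $(i,p)$, with $i\le N$, for which $Q_{i,p}$ does not vanish on all harmonic functions. Since $n\ge2$, it contains $(i,2)$ and $(i,2i)$ for every $i\le N$.

Fix $r_0$ so that the ball of radius $3r_0$ has volume less than $1/2$, and let $\mathcal D=\{r_0\le\|\mathbf x\|\le2r_0\}$.

**Lemma 4.2** *There is a function $\phi\in C^1(\mathcal D)$, harmonic in the interior and with positive radial derivative, such that $\phi<-1/3$ on the inner sphere and $\phi>1/3$ on the outer sphere, and such that for every $N$ the functions $Q_{i,p}$, $(i,p)\in\mathcal I_N$, are linearly independent on $\{\phi=0\}$.*

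*Proof.* Work in the Banach space of $C^1$ functions on $\mathcal D$ that are harmonic inside. The conditions other than independence define an open set $\mathcal U$, which contains a radial function. By Baire's theorem, it suffices to show that for each $N$ independence holds on an open dense subset of $\mathcal U$.

Let $L=|\mathcal I_N|$. Independence means that an $L\times L$ determinant of values of the $Q_{i,p}$, taken at $L$ points of the zero set, is nonzero. The zero set and the interior derivatives vary continuously with $\phi$, so this condition is open.

Replacing $\phi(\mathbf x)$ by $t\phi(r\mathbf x)$ multiplies $Q_{i,p}(0)$ by $t^pr^{2i}$. Hence the $Q_{i,p}$ are linearly independent as functions of a harmonic jet of order $2N$ with zero constant term. We may therefore choose $L$ such jets for which the determinant is nonzero.

Given $\phi\in\mathcal U$, choose $L$ distinct points of its zero set. There is a harmonic polynomial $P$ such that $\phi+P$ has the chosen jets at these points. Indeed, functions harmonic near a finite union of disjoint closed balls can be approximated there uniformly by harmonic polynomials [1, Section 2.6]. The linear map from harmonic polynomials to $L$-tuples of harmonic jets thus has dense range in a finite-dimensional space, and so is onto.

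All the functions $\phi+tP$ vanish at the $L$ points. Their determinant is a polynomial in $t$ that is nonzero at $t=1$, and hence for all small $t\ne0$. This proves density. ∎

Compose this function with a smooth, odd, nondecreasing map that is the identity on $[-1/4,1/4]$ and equals $1$ on $[1/3,\infty)$. Extend the result by $-1$ inside $\mathcal D$ and by $1$ outside, and call it $\phi$ again. Take $f=1$. The support will be cut off at the end, which does not affect (5).

By the mean value property, every $a_i$ vanishes where $|\phi|<1/4$. Thus (7) shows that $\|\lambda_i\|_\sigma<\infty$ for all $i$ and all $\sigma<1/4$.

On $\{|\phi|<1/4\}$ we use the coordinates $s=\phi(\mathbf x)$ and $\Omega=\mathbf x/\|\mathbf x\|$. We write $d\mathbf x=w(s,\Omega)\,ds\,d\Omega$, with $w$ smooth and positive. The *layer* $(\sigma',\sigma)$ is the set $\{\sigma'<\phi<\sigma\}$.

### 4.5 Two ways of changing the coefficients

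Both lemmas below concern perturbations of the starting problem. The first makes a change of any size in one coefficient sequence $\lambda_N$, at the cost of a small error in $\lambda_1,\dots,\lambda_N$.

**Lemma 4.3** *Let $J$ be sparse, $N\ge1$, $0<\sigma'<\sigma<1/4$, and $\|d\|_\sigma<\infty$. For every $\epsilon>0$ there are smooth functions $\zeta,\xi$, compactly supported in the layer $(\sigma',\sigma)$ and of $C^{N-1}$ norm less than $\epsilon$, with the following properties. Replacing $(1,\phi)$ by $(1+\zeta,\phi+\xi)$ changes $\lambda_N$ by $d$, and each $\lambda_i$ with $i<N$ by zero, up to errors of norm $\|\cdot\|_{\sigma'}$ less than $\epsilon$. On the layer, $\phi+\xi$ still takes its values in $(\sigma',\sigma)$.*

*Proof.* Let $\beta_1,\beta_2$ be smooth and compactly supported in the layer, and put

$$\zeta=\delta^{N-1/4}\beta_1\cos(x_1/\delta),\qquad\xi=\delta^{N+1/4}\beta_2\cos(x_1/\delta).$$

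The conditions on the $C^{N-1}$ norms and on the range hold for small $\delta$.

Let $i\le N$, and substitute in (5), using (∗). Expand the undifferentiated factors by Taylor's formula to second order in $(\zeta,\xi)$, counting the remainder as cubic. Each term contains $2i$ derivatives, and each derivative costs at most a factor $\delta^{-1}$. The terms that involve the perturbation are of five kinds.

- In a linear term, integration by parts removes all derivatives from $\zeta$ or $\xi$. The term is $O(\delta^{3/4})$.
- A term of degree three or more is $O(\delta^{3(N-1/4)-2N})=O(\delta^{1/4})$.
- A term quadratic in $\xi$ is $O(\delta^{1/2})$.
- In a term quadratic in $\zeta$, at least one derivative falls on the unperturbed $\phi$. The term is $O(\delta^{2N-1/2-(2N-1)})=O(\delta^{1/2})$.
- A term bilinear in $\zeta$ and $\xi$ is $O(\delta)$, unless $i=N$ and all $2N$ derivatives fall on the cosines.

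In the remaining terms, (∗) forces $p=1$. Replacing each product of trigonometric factors by its mean costs $O(\delta)$, by one more integration by parts. These terms therefore add up to

$$\gamma_N\int\beta_1\beta_2\,H_j(\phi)\,d\mathbf x+O(\delta).$$

Here $\gamma_N$ is the mean over a period of the bilinear part of $fa_N$, computed for constant unperturbed $\phi$ and for $\zeta=\xi=\cos x_1$.

Every error above involves finitely many derivatives $h_j^{(p)}$, $p\ge1$, on a compact subinterval of $(\sigma',\sigma)$. By (7), the total error has norm $\|\cdot\|_{\sigma'}=O(\delta^{1/4})$.

It remains to show that $\gamma_N\ne0$. The operator $A_t$ multiplies $\cos x_1$ by

$$M(t)=\sum_{l\ge0}(-1)^l\alpha_lt^{2l}.$$

Put $t=\sqrt v$. To first order, (3) gives $\rho=t(1-M\zeta/n)$ and $1/A_\rho f=1-M\zeta$. The bilinear part of

$$f\,\Big(\frac{A_\rho(f\xi)}{A_\rho f}-\xi\Big)$$

is therefore

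$$\big(M-M^2-tMM'/n-1\big)\zeta\xi+A_t(\zeta\xi).$$

Its mean is $\frac12M(1-M-tM'/n)$. The coefficient of $t^{2N}$ in this series is

$$\gamma_N=\frac{(-1)^{N+1}}2\sum_{l=1}^N\Big(1+\frac{2l}n\Big)\alpha_l\,\alpha_{N-l}\ne0 .$$

Finally, take $T$ from Lemma 4.1(a) with $I=(\sigma',\sigma)$. Choose $\beta_2=T(s)/(\gamma_N|S_{n-1}|\,w)$, and let $\beta_1=1$ on the support of $\beta_2$. Then $\gamma_N\int\beta_1\beta_2H_j(\phi)\,d\mathbf x=d(j)$ for all $j\in J$. ∎

The second lemma removes small errors from $\lambda_1,\dots,\lambda_N$ simultaneously. It is essential that the threshold $\kappa$ does not depend on the accuracy $\epsilon'$.

**Lemma 4.4** *Let $J$ be sparse, $N\ge1$, $0<\sigma<1/4$, and $\epsilon>0$. There are $\sigma'\in(0,\sigma)$ and $\kappa>0$ with the following property. Whenever $\|d_i\|_\sigma<\kappa$ for $i=1,\dots,N$, and $\epsilon'>0$, there is a smooth $\zeta$, compactly supported in the layer $(\sigma',\sigma)$ and with $\|\zeta\|_{C^N}<\epsilon$, such that replacing $f=1$ by $1+\zeta$ changes each $\lambda_i$, $i\le N$, by $d_i$, up to an error of norm $\|\cdot\|_{\sigma'}$ less than $\epsilon'$.*

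*Proof.* By Lemma 4.2 and continuity, the $Q_{i,p}$, $(i,p)\in\mathcal I_N$, are linearly independent on $\{\phi=s\}$ for all small $s$. Choose a nondegenerate compact interval $I\subset(0,\sigma)$ of such $s$, and let $0<\sigma'<\min I$. Inverting the Gram matrix yields smooth functions $\chi_{i,p}(s,\Omega)$ such that, for $s\in I$ and pairs in $\mathcal I_N$,

$$\int_{S_{n-1}}\chi_{i,p}\,Q_{i',p'}\,w\,d\Omega=\delta_{ii'}\delta_{pp'} . \tag{10}$$

Let $C_I^r$ be the Banach space of $C^r$ functions on $\mathbb R$ that vanish outside $I$. Smooth functions supported in the interior of $I$ are dense in it. For $z=(z_{i,p})$ with components in $C_I^{2N-1}$, put

$$\zeta=\sum_{(i,p)\in\mathcal I_N}z_{i,p}(s)\,\chi_{i,p}(s,\Omega).$$

*The change in $\lambda_i$.* The unperturbed $a_l$ vanish on the layer. Integrate (5) first over $\Omega$, and then $p-1$ times by parts in $s$. The change in $\lambda_i(j)$ becomes $\int t_i[z]\,H_j\,ds$, where

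$$t_i[z]=\frac1s\sum_{p=1}^i\Big(-\frac d{ds}\Big)^{p-1}\bigg[\frac s{p!}\sum_{l_1+\dots+l_p=i}\int_{S_{n-1}}f\,a_{l_1}\cdots a_{l_p}\,w\,d\Omega\bigg].$$

By (∗), $a_l$ involves at most $2l-1$ derivatives of $f$. The $p$th summand thus involves at most

$$2(i-p+1)-1+(p-1)\le2i-1$$

derivatives of $z$. Hence $t_i[z](s)$ is a smooth function of $s$ and of the derivatives of $z$ at $s$ of orders $0,\dots,2i-1$, and it vanishes when these do. It follows that $z\mapsto t_i[z]$ is a $C^1$ map from a neighborhood of zero into $C_I^{2N-2i}$.

*Its derivative.* At $z=0$, only the term $p=1$ contributes to the derivative $\dot t_i$. Since $A_\rho\phi=\phi$, Eqn. (3) shows that the first variation of $a_i$ is $\alpha_i\big(\Delta^i(\zeta\phi)-\phi\Delta^i\zeta\big)$. For any smooth $H$, integration by parts, (9) and (10) give

$$\int\dot t_i\,H\,ds=\alpha_i\int\zeta\,\Big[\phi\,\Delta^i\big(H(\phi)\big)-\Delta^i\big(\phi H(\phi)\big)\Big]d\mathbf x=-\alpha_i\sum_p p\int z_{i,p}\,H^{(p-1)}\,ds .$$

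That is,

$$\dot t_i=\alpha_i\sum_{p\,:\,(i,p)\in\mathcal I_N}(-1)^p\,p\;z_{i,p}^{(p-1)}. \tag{11}$$

Every $T\in C_I^{2N-2i}$ with $\int T=0$ has this form. To see this, choose a smooth $T_0$, supported in $I$, with the same ordinary moments of orders $0,\dots,2i-2$ as $T$. Then $T-T_0$ is the $(2i-1)$st derivative of an element of $C_I^{2N-1}$, and is supplied by $z_{i,2i}$. Also $\int T_0=0$, so $T_0$ is the derivative of a smooth function supported in $I$, and is supplied by $z_{i,2}$. Different values of $i$ use different components of $z$.

*Solving.* Take $e$ from Lemma 4.1(b), supported in $I$. By (11), the map

$$(z,y_1,\dots,y_N)\longmapsto\big(t_i[z]+y_ie\big)_{i=1}^N\in\prod_{i=1}^NC_I^{2N-2i},\qquad y_i\in\mathbb R,$$

has a surjective derivative at the origin. By Graves's theorem [7], a $C^1$ map between Banach spaces that fixes the origin and has a surjective derivative there carries every neighborhood of the origin onto a set containing a neighborhood of the origin.

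Use Lemma 4.1(a) to represent each $d_i$ by a function $T_i$ supported in $I$. If $\kappa$ is small enough, we can solve $t_i[z]+y_ie=T_i$ for all $i\le N$, with $z$ so small that $\|\zeta\|_{C^N}<\epsilon/2$. Since $e$ is orthogonal to the $H_j$,

$$\int t_i[z]\,H_j\,ds=d_i(j)\qquad(j\in J,\ i\le N).$$

Now approximate $z$ in $C_I^{2N-1}$ by smooth functions. This changes each $t_i[z]$ by an arbitrarily small uniform amount. As $|H_j|\le(1-\sigma'^2)^j$ on $I$, the resulting errors are arbitrarily small in $\|\cdot\|_{\sigma'}$. ∎

### 4.6 Proof of Theorem 3.2

Let $J=\{(k-1)/2:k\in K\}$. By (4), statement (a) amounts to requiring $\lambda_i(j)=\ell_i(j)$ for all $i$ and all $j\in J$, where the targets satisfy $|\ell_i(j)|\le C_i'\vartheta^j$. Choose $\sigma_0\in(0,1/4)$ with $1-\sigma_0^2\ge\vartheta$. List the nonnegative integers outside $J$ as $j_1,j_2,\dots$, and put $J_N=J\cup\{j_1,\dots,j_N\}$. Each $J_N$ is sparse.

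Fix $\epsilon\in(0,1/2)$. We choose all the layers and thresholds before making any perturbation. Given $\sigma_{N-1}$, let $\sigma_N'=\sigma_{N-1}/2$. Apply Lemma 4.4 to $J_N$, $N$, $\sigma_N'$ and $2^{-N}\epsilon$. This gives numbers $\sigma_N<\sigma_N'$ and $\kappa_N$, and we may assume $\kappa_N\le2^{-N}$. The layers $(\sigma_N',\sigma_{N-1})$ and $(\sigma_N,\sigma_N')$, for $N\ge1$, are pairwise disjoint.

We now perturb the problem in stages. Write $d_i=\ell_i-\lambda_i$ for the current discrepancy. We maintain the following assertion.

> After stage $N$, the targets are defined on $J_N$. On that set, $\|d_i\|_{\sigma_N}$ is finite for every $i$, and is less than $\kappa_{N+1}/2$ for $i\le N$.

The starting problem satisfies this for $N=0$. Stage $N$ consists of three steps.

1. Define $\ell_i(j_N)$ to be the current value of $\lambda_i(j_N)$, for every $i$. If $\ell_1(j_N)=0$, move it to a nonzero value, so slightly that the bounds from the preceding stage hold on $J_N$.

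2. Apply Lemma 4.3 in the layer $(\sigma_N',\sigma_{N-1})$, with $d=d_N$ and tolerance $\min(2^{-N}\epsilon,\kappa_N/2)$. Afterwards, $\|d_i\|_{\sigma_N'}<\kappa_N$ for all $i\le N$.

3. Apply Lemma 4.4 in the layer $(\sigma_N,\sigma_N')$, with $\epsilon'=\kappa_{N+1}/2$. Afterwards, $\|d_i\|_{\sigma_N}<\kappa_{N+1}/2$ for all $i\le N$.

Each layer is untouched before it is used, so the lemmas apply and their effects add. By (7), the discrepancies of higher order retain finite norms. This proves the assertion for $N$.

The perturbations made at stage $N$ have $C^{N-1}$ norm less than $2^{-N}\epsilon$. Their sum therefore converges in every $C^r$. The limit $(f,\phi)$ is smooth and satisfies $|f-1|<\epsilon$ and $|\phi|\le1$. For fixed $i$ and $j$, formula (5) is continuous under this convergence, and $|d_i(j)|\le\kappa_{N+1}\to0$. In the limit, therefore, $\lambda_i(j)=\ell_i(j)$ for all $i$ and $j$. This gives (a) for $j\in J$, and (b) for $j\notin J$.

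Finally, $f$ has mass less than one on the ball of radius $3r_0$, and $f=\phi=1$ outside $\mathcal D$'s outer sphere. Restrict $f$ to the larger concentric ball $\mathcal S$ on which its mass is exactly one. This leaves every $\lambda_i(j)$ unchanged. The problem with $P_1f_1=f(1+\phi)/2$ and $P_2f_2=f(1-\phi)/2$ satisfies H1 through H3. ∎

## 5 Examples

Integration by parts in (6) shows that $c_2(k)$ is a positive multiple of

$$G(j)=\int(1-k\phi^2)\,q^{j-1}f^{1-2/n}\|\nabla\phi\|^2\,d\mathbf x+\int\phi\,q^jf^2\,\nabla\big(f^{-1-2/n}\big)\cdot\nabla\phi\,d\mathbf x, \tag{12}$$

where $q=1-\phi^2$, and $(1-k\phi^2)q^{j-1}$ is read as $1$ when $k=1$. The two examples below show why the construction must perturb the mixture density, and why it uses a decision surface.

### 5.1 Uniform mixtures

Suppose that H1 through H3 hold and that $f$ is constant on $\mathcal S$. The second integral in (12) then vanishes. Thus $c_2(1)>0$, and $k=1$ is never exceptional. On the other hand, if $k\ge3$ and $|\phi|\ge k^{-1/2}$ throughout $\mathcal S$, then $c_2(k)<0$. In that case large finite samples give a smaller risk than the infinite-sample limit.

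The first conclusion is not stable in the uniform norm. The proof of Theorem 3.2 makes $k=1$ exceptional to all orders with $|f-1|<\epsilon$, for any $\epsilon>0$.

### 5.2 Problems without a decision surface

Suppose that H1 through H3 hold and that $\phi$ has no zero on $\mathcal S$. We show that $c_2(k)<0$ for all large $k$. Infinitely many exceptional values are therefore possible only if the two posterior probabilities are equal somewhere.

Let $q_*=\max q$ and $W_j=(q/q_*)^{(j+1)/2}$. For large $k$ we have $1-k\phi^2\le-k\phi^2/2$. Since $\nabla W_j=0$ on $\{q=q_*\}$, Eqn. (12) and the Cauchy–Schwarz inequality give

$$(j+1)\,q_*^{-j-1}\,G(j)\le-c\,\|\nabla W_j\|_2^2+C\,\|\nabla W_j\|_2\,\big\|W_j1_{\{q<q_*\}}\big\|_2 . \tag{13}$$

The functions $W_j/\|\nabla W_j\|_2$ are precompact in $L^2$, by Rellich's theorem. They tend to zero pointwise on $\{q<q_*\}$, because $\|\nabla W_j\|_2\ge c\|W_j\|_2$ and $\|W_j\|_2^{1/j}\to1$. Hence

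$$\big\|W_j1_{\{q<q_*\}}\big\|_2=o\big(\|\nabla W_j\|_2\big),$$

and the right side of (13) is eventually negative.

## 6 Concluding remarks

For the smooth problems considered here, the slow convergence predicted by (1) occurs for almost every $k$. In dimension at least two, Müntz's condition $\sum1/k<\infty$ describes the possible exceptions exactly. Allowing every finite-sample term to vanish, instead of only the first, produces the same family of exceptional sets.

The fast convergence in Theorem 3.2 comes from cancellation between different regions of the feature space. It concerns the approach to $R_\infty(k)$, and not to the Bayes risk. We do not know whether an infinite set of $k$ can have exponential convergence. We have also not proved Theorem 3.2 for $n=1$, where the level sets of the starting problem are too small for Lemma 4.2. Finally, the proof of Theorem 3.1 uses Hypothesis H3, and classes that overlap at the boundary of the support would require a separate argument. General background on nearest-neighbor risks under weaker hypotheses can be found in [2, 6].
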